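\documentclass[12pt,oneside,reqno]{amsart}
\usepackage{mathrsfs,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\e}{\varepsilon}
\newcommand{\s}{\sigma}
\newcommand{\mE}{\mathbb{E}}
\newcommand{\mP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mW}{\mathbb{W}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\sF}{\mathscr{F}}
\newcommand{\sG}{\mathscr{G}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\Hl}{$(\mathbf{H}^1)$}
\newcommand{\Hd}{$(\mathbf{H}^2)$}
\newcommand{\Hh}{$(\mathbf{H}_h)$}
\renewcommand{\leq}{\leqslant}
\renewcommand{\geq}{\geqslant}

\begin{document}
\allowdisplaybreaks

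\title[Weak approximation of nonlinear filtering: a short proof]{A short proof of the weak approximation of nonlinear filtering for a class of multiscale McKean-Vlasov systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Qiao and Wei considered multiscale McKean-Vlasov systems whose fast part depends on the slow part only through its law, observed in independent white noise. Their theorems say that the slow part converges weakly to the solution of an average equation, and that at each fixed time its filter is weakly approximated by the averaged filter. We give a short proof of both theorems. We assume only Lipschitz coefficients, a dissipative fast equation and a bounded Lipschitz observation function, so their differentiability and ellipticity hypotheses are not needed. The proof combines one coupling estimate with a formula for the inner product of two unnormalized filters. It uses neither a Poisson equation nor the Zakai equation.
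\end{abstract}

\maketitle

\section{Introduction}

Fix $T>0$ and a complete probability space $(\Omega,\sF,\mP)$ carrying independent standard Brownian motions $B,W,V$ of dimensions $n,m,l$. For $\e\in(0,1]$ we study the following system on $\mR^n\times\mR^m$ over the interval $[0,T]$:
\begin{equation}\label{sys}
\left\{\begin{aligned}
\dif X^\e_t&=b_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif t+\s_1(X^\e_t,\mu^\e_t,Z^\e_t)\dif B_t, & X^\e_0&=x_0,\\
\dif Z^\e_t&=\frac1\e b_2(\mu^\e_t,Z^\e_t)\dif t+\frac1{\sqrt\e}\s_2(\mu^\e_t,Z^\e_t)\dif W_t, & Z^\e_0&=z_0.
\end{aligned}\right.
\end{equation}
Here $\mu^\e_t$ is the law of $X^\e_t$ under $\mP$, and $b_1,\s_1,b_2,\s_2$ take values in $\mR^n$, $\mR^{n\times n}$, $\mR^m$, $\mR^{m\times m}$.

For coefficients that do not involve laws, the limit of the slow part $X^\e$ is described by Khasminskii's average principle \cite{Kh}, and Pardoux and Veretennikov \cite{PV} developed an approach through Poisson equations. For McKean-Vlasov systems, R\"ockner, Sun and Xie \cite{RSX} proved strong convergence when $\s_1$ is free of the fast variable. Hong, Li and Sun \cite{HLS} obtained weak limits by combining Poisson equations with martingale methods.

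Suppose now that the system is seen only through
\begin{equation}\label{obs}
Y^\e_t=V_t+\int_0^t h(X^\e_r,\mu^\e_r,Z^\e_r)\dif r,
\end{equation}
where $h$ takes values in $\mR^l$. One would like to replace the filter of the slow part by the lower-dimensional filter of the average equation, fed with the actual observation $Y^\e$. Without dependence on laws, approximations of this kind were justified in \cite{KLS,PSN,INPY,BNP}, among others. With dependence on laws, Qiao and Wei first treated $\s_1$ and $h$ free of the fast variable \cite{QW1}, and then the model \eqref{sys}--\eqref{obs} in \cite{QW}.

This paper gives a simpler proof of the two theorems of \cite{QW}, under fewer hypotheses.

$\bullet$ For Lipschitz coefficients and a dissipative fast equation, we derive the weak average principle from one coupling of $Z^\e$ with a stationary process (Theorem \ref{thm1}).

$\bullet$ If in addition $h$ is bounded and Lipschitz, we derive the approximation of the filter at each fixed time from the same coupling and a second moment computation (Theorem \ref{thm2}).

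Let us compare the arguments. The proof in \cite{QW} uses perturbed test functions, as do Beeson, Namachchivaya and Perkowski \cite{BNP}. It solves a Poisson equation and differentiates the solution in the measure variable. It then derives two Zakai equations, proves tightness of a measure-valued error, treats the observation term by time discretization, and appeals to a uniqueness theorem for a distribution-dependent Zakai equation. None of these steps occurs below. Instead, we write the $L^2$ inner product of two unnormalized filters as the mean of a bounded functional of two independent signals. The observation disappears from this expression, and only a question about averaging remains. Unlike \cite{INPY}, we obtain no rate for the filter, and unlike \cite{BNP}, we do not treat correlated noises.

The ingredients have antecedents. Freezing the slow variable over a short interval is Khasminskii's idea \cite{Kh}, and identifying the limit by a martingale problem is standard. The second moment of an unnormalized filter is computed with an independent copy of the signal by Qiao and Zhu \cite[Section 5]{QZ}. To our knowledge, this device goes back in multiscale filtering at least to Papanicolaou and Spiliopoulos \cite{PS1}; see also \cite{PS2}. In \cite{QZ} the signal is entirely fast and the limit filter is a constant. Here we apply the computation to two \emph{different} signals, which lets it handle a slow part that converges only in law. That last step is a case of the continuity of the filter in the law of the signal, due to Bhatt, Kallianpur and Karandikar \cite{BKK}. The matrix estimate in Lemma \ref{lip} is the Araki-Yamagami inequality \cite{AY} with a worse constant. We prove what we need from all of these.

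Section \ref{pre} fixes notation and assumptions, and Section \ref{main} states the two theorems. They are proved in Sections \ref{pf1} and \ref{pf2}. Section \ref{exam} gives an example outside the hypotheses of \cite{QW}.

The letter $C$ stands for a finite constant that may vary between occurrences. It may depend on the coefficients, on $T,x_0,z_0$ and on the test functions at hand, but never on $\e$.

\section{Preliminary}\label{pre}

\subsection{Notations}

We write $|\cdot|$ and $\la\cdot,\cdot\ra$ for the Euclidean norm and inner product, $\|A\|$ for the Hilbert-Schmidt norm of a matrix, and $A^*$ for its transpose. The probability measures on $\mR^n$ with $\|\mu\|^2:=\int|x|^2\mu(\dif x)<\infty$ form a Polish space $\cP_2(\mR^n)$ under the quadratic Wasserstein distance $\mW_2$.

Put $S:=\mR^n\times\cP_2(\mR^n)$, and let $\cP(S)$ be the space of probability measures on $S$. Since $S$ is Polish, there are $F_k\in C_b(S)$ with $|F_k|\leq1$ such that
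$$
\mathbf d(\pi,\pi'):=\sum_{k\geq1}2^{-k}|\pi(F_k)-\pi'(F_k)|
$$
metrizes weak convergence on $\cP(S)$ \cite[Section II.6]{Pa}.

For $\theta=(x,\mu,z)$ and $\theta'=(x',\mu',z')$ in $S\times\mR^m$, set
$$
|\theta|:=|x|+\|\mu\|+|z|,\qquad d(\theta,\theta'):=|x-x'|+\mW_2(\mu,\mu')+|z-z'|.
$$
Let $\cA$ be the vector space of real functions $g$ on $S\times\mR^m$ such that, for some $C$,
$$
|g(\theta)-g(\theta')|\leq C(1+|\theta|^2+|\theta'|^2)\,d(\theta,\theta').
$$
It contains all products of at most three Lipschitz functions. Each $g\in\cA$ satisfies $|g(\theta)|\leq C(1+|\theta|^3)$, and for random $\theta,\theta'$ the Cauchy-Schwarz inequality gives
\begin{equation}\label{cs}
\mE|g(\theta)-g(\theta')|\leq C\big(1+\mE|\theta|^4+\mE|\theta'|^4\big)^{1/2}\big(\mE\, d(\theta,\theta')^2\big)^{1/2}.
\end{equation}

We abbreviate $\theta^\e_t:=(X^\e_t,\mu^\e_t,Z^\e_t)$ and denote by $(\sG_t)$ the augmented filtration of $(B,W)$. The Brownian motions are defined for all $t\geq0$, and we enlarge $\Omega$ by a product whenever further independent variables are needed.

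\subsection{Two standard facts}

Besides basic stochastic calculus and weak convergence theory, we use the following.

{\bf (F1)} Consider a McKean-Vlasov equation with a deterministic initial point and coefficients Lipschitz in the state and in the law (for $\mW_2$). Among processes with $\mE\sup_{t\leq T}|X_t|^2<\infty$, it has a unique strong solution, and every weak solution has the same law. The solution satisfies $\mE\sup_{t\leq T}|X_t|^4<\infty$. See \cite[Theorem 4.21]{CD} and \cite[Theorem 2.1]{Wa}.

{\bf (F2)} Let $b,\s$ be continuous on $[0,T]\times\mR^n$, and let $X$ be a continuous process such that
$$
f(X_t)-\int_0^t\Big(\la b,\nabla f\ra+\tfrac12\operatorname{tr}(\s\s^*\nabla^2f)\Big)(r,X_r)\dif r
$$
is a martingale in the filtration of $X$ for every $f\in C_c^\infty(\mR^n)$. Then, on an extension of its probability space, $X$ is a weak solution of the equation with drift $b$ and diffusion coefficient $\s$. See \cite[Theorem 5.3.3]{EK}.

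\subsection{Assumptions}

We work with three conditions.
\begin{itemize}
\item[\Hl] The maps $b_1,\s_1,b_2,\s_2$ are Lipschitz for the distance $d$.
\item[\Hd] There is $\beta>0$ such that, for all $\mu,z,z'$,
$$
2\la z-z',b_2(\mu,z)-b_2(\mu,z')\ra+3\|\s_2(\mu,z)-\s_2(\mu,z')\|^2\leq-\beta|z-z'|^2.
$$
\item[\Hh] The map $h$ is bounded and Lipschitz for $d$.
\end{itemize}

\begin{remark}
(i) In the notation of \cite{QW}, \Hl\ is $(\mathbf H^1_{b_1,\s_1})$ together with $(\mathbf H^1_{b_2,\s_2})$. Condition \Hd\ follows from either $(\mathbf H^2_{b_2,\s_2})$ or $(\mathbf H^{2'}_{b_2,\s_2})$, and \Hh\ is unchanged. We do not use the ellipticity condition $(\mathbf H^2_{\s_1})$, the smoothness conditions $(\mathbf H^3_{b_1,\s_1})$ and $(\mathbf H^3_{b_2,\s_2})$, or any lower bound on $\beta$ in terms of Lipschitz constants.

(ii) Conditions \Hl\ and \Hd\ give
\begin{align}
&2\la z-z',b_2(\mu,z)-b_2(\mu',z')\ra+3\|\s_2(\mu,z)-\s_2(\mu',z')\|^2\nonumber\\
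&\hspace{5cm}\leq-\tfrac\beta2|z-z'|^2+C\mW_2(\mu,\mu')^2,\label{dis1}\\
&2\la z,b_2(\mu,z)\ra+3\|\s_2(\mu,z)\|^2\leq-\tfrac\beta2|z|^2+C(1+\|\mu\|^2).\label{dis2}
\end{align}
For \eqref{dis1}, add and subtract the values at $(\mu,z')$ and expand the square. The left side is then at most $-\beta|z-z'|^2+C|z-z'|w+Cw^2$ with $w=\mW_2(\mu,\mu')$, and Young's inequality applies. For \eqref{dis2}, do the same with the values at $(\mu,0)$ and $w=1+\|\mu\|$.
\end{remark}

\section{Main results}\label{main}

\subsection{The average principle}

Assume \Hl\ and \Hd. The system \eqref{sys} is well posed by (F1). For fixed $\mu\in\cP_2(\mR^n)$, the frozen equation
\begin{equation}\label{frozen}
\dif Z_t=b_2(\mu,Z_t)\dif t+\s_2(\mu,Z_t)\dif W_t
\end{equation}
has exactly one invariant probability measure $\nu^\mu$ (Lemma \ref{inv}). For a scalar or vector function $g$ on $S\times\mR^m$, write
$$
\bar g(x,\mu):=\int_{\mR^m}g(x,\mu,z)\nu^\mu(\dif z).
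$$
This defines $\bar b_1$ and $\bar h$. The diffusion coefficient is averaged through its square: $\bar\s_1(x,\mu)$ is the nonnegative symmetric square root of $\int(\s_1\s_1^*)(x,\mu,z)\nu^\mu(\dif z)$. The average equation is
\begin{equation}\label{ave}
\dif\bar X_t=\bar b_1(\bar X_t,\bar\mu_t)\dif t+\bar\s_1(\bar X_t,\bar\mu_t)\dif B_t,\qquad\bar X_0=x_0,
\end{equation}
where $\bar\mu_t$ is the law of $\bar X_t$. The following result contains \cite[Theorem 3.1]{QW}.

\begin{theorem}\label{thm1}
Under \Hl\ and \Hd, equation \eqref{ave} has a unique strong solution $\bar X$. As $\e\to0$, $X^\e$ converges weakly to $\bar X$ in $C([0,T],\mR^n)$, and $\sup_{t\leq T}\mW_2(\mu^\e_t,\bar\mu_t)\to0$.
\end{theorem}

\subsection{Convergence for nonlinear filtering}

Assume also \Hh. For a bounded continuous $(\sG_t)$-adapted process $H$ with values in $\mR^l$, put
$$
\cE_t(H):=\exp\Big\{\int_0^t\la H_r,\dif Y^\e_r\ra-\frac12\int_0^t|H_r|^2\dif r\Big\}.
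$$
Let $\Lambda^\e_t:=\cE_t(h(\theta^\e))$ and $\bar\Lambda_t:=\cE_t(\bar h(\bar X,\bar\mu))$. By Girsanov's theorem, $\dif\mP^\e:=(\Lambda^\e_T)^{-1}\dif\mP$ is a probability measure under which $B,W,Y^\e$ are independent standard Brownian motions. We write $\mE^\e$ for its expectation and $\sF^{Y^\e}_t$ for the completed $\s$-field of $(Y^\e_r)_{r\leq t}$. For bounded Borel $F$ on $S$, define
\begin{align*}
\rho^\e_t(F)&:=\mE^\e\big[F(X^\e_t,\mu^\e_t)\Lambda^\e_t\,\big|\,\sF^{Y^\e}_t\big],&\pi^\e_t(F)&:=\rho^\e_t(F)/\rho^\e_t(1),\\
\bar\rho_t(F)&:=\mE^\e\big[F(\bar X_t,\bar\mu_t)\bar\Lambda_t\,\big|\,\sF^{Y^\e}_t\big],&\bar\pi_t(F)&:=\bar\rho_t(F)/\bar\rho_t(1).
\end{align*}
By independence, these conditional expectations amount to integrating out $(B,W)$, so they define random measures on $S$.

The Kallianpur-Striebel (Bayes) formula says that $\pi^\e_t(F)=\mE[F(X^\e_t,\mu^\e_t)|\sF^{Y^\e}_t]$. Thus $\pi^\e_t$ is the marginal filter called $\pi^{\e,x,\mu}_t$ in \cite{QW}. The averaged filter $\bar\pi_t$ is the same as there. It depends on $\e$ through $Y^\e$, so the weak convergence of $\pi^\e_t$ to $\bar\pi_t$ in \cite[Theorem 3.2]{QW} is a statement about their difference. It is contained in part (i) below, and part (ii) identifies the common limit in law.

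\begin{theorem}\label{thm2}
Assume \Hl, \Hd\ and \Hh, and fix $t\in[0,T]$.

(i) For every $F\in C_b(S)$,
$$
\lim_{\e\to0}\mE|\pi^\e_t(F)-\bar\pi_t(F)|=0.
$$
In particular, $\mE\,\mathbf d(\pi^\e_t,\bar\pi_t)\to0$.

(ii) Let $\bar Y_s:=V_s+\int_0^s\bar h(\bar X_r,\bar\mu_r)\dif r$, and let $\pi^0_t$ be the conditional law of $(\bar X_t,\bar\mu_t)$ given $(\bar Y_s)_{s\leq t}$. Under $\mP$, both $\pi^\e_t$ and $\bar\pi_t$ converge in law to $\pi^0_t$ as random elements of $\cP(S)$.
\end{theorem}

\section{Proof of Theorem \ref{thm1}}\label{pf1}

Conditions \Hl\ and \Hd\ are in force in this section. Subsections \ref{s41} and \ref{s42} give the moment bounds and the well-posedness of \eqref{ave}. Subsection \ref{s43} proves the coupling estimate, and Subsection \ref{s44} passes to the limit.

\subsection{Some estimates for the multiscale system}\label{s41}

For a deterministic continuous curve $\gamma:[s,t]\to\cP_2(\mR^n)$, consider
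\begin{equation}\label{fast}
\dif U_r=\frac1\e b_2(\gamma_r,U_r)\dif r+\frac1{\sqrt\e}\s_2(\gamma_r,U_r)\dif W_r,\qquad s\leq r\leq t.
\end{equation}
Both the equation of $Z^\e$ and the frozen equation have this form.

\begin{lemma}\label{fastlem}
Let $U,U'$ solve \eqref{fast} for curves $\gamma,\gamma'$, where $(U_s,U'_s)$ is square integrable and independent of the increments of $W$ after $s$. With $C$ depending only on $b_2$ and $\s_2$,
\begin{align}
\mE|U_t-U'_t|^2&\leq e^{-\beta(t-s)/(2\e)}\mE|U_s-U'_s|^2+C\sup_{s\leq r\leq t}\mW_2(\gamma_r,\gamma'_r)^2,\label{contr}\\
\mE|U_t|^4&\leq\mE|U_s|^4+C\Big(1+\sup_{s\leq r\leq t}\|\gamma_r\|^4\Big).\label{four}
\end{align}
\end{lemma}

\begin{proof}
It\^o's formula and \eqref{dis1} give, for almost every $r$,
$$
\e\frac{\dif}{\dif r}\mE|U_r-U'_r|^2\leq-\frac\beta2\mE|U_r-U'_r|^2+C\mW_2(\gamma_r,\gamma'_r)^2.
$$
For \eqref{four} we may assume $\mE|U_s|^4<\infty$. It\^o's formula, \eqref{dis2} and Young's inequality give
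\begin{align*}
\e\frac{\dif}{\dif r}\mE|U_r|^4&\leq2\mE\Big[|U_r|^2\big(2\la U_r,b_2(\gamma_r,U_r)\ra+3\|\s_2(\gamma_r,U_r)\|^2\big)\Big]\\
&\leq-\frac\beta2\mE|U_r|^4+C(1+\|\gamma_r\|^4).
\end{align*}
Multiply each inequality by $e^{\beta r/(2\e)}$ and integrate.
\end{proof}

\begin{lemma}\label{mom}
For $0\leq s\leq t\leq T$,
$$
\mE\sup_{r\leq T}|X^\e_r|^4+\mE|\theta^\e_t|^4\leq C,\qquad\mW_2(\mu^\e_s,\mu^\e_t)^4\leq\mE|X^\e_t-X^\e_s|^4\leq C(t-s)^2.
$$
\end{lemma}

\begin{proof}
Let $M(t):=\mE\sup_{r\leq t}|X^\e_r|^4$, which is finite by (F1). Since $\|\mu^\e_r\|^4\leq M(r)$, estimate \eqref{four} yields $\mE|\theta^\e_t|^4\leq C(1+M(t))$. The coefficients $b_1,\s_1$ grow linearly, so the H\"older and Burkholder-Davis-Gundy inequalities give
$$
\mE\sup_{s\leq r\leq t}|X^\e_r-X^\e_s|^4\leq C(t-s)\int_s^t(1+M(r))\dif r.
$$
Taking $s=0$ and using Gronwall's lemma, we get $M(T)\leq C$. All the claims follow.
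\end{proof}

\subsection{Some estimates for the average equation}\label{s42}

\begin{lemma}\label{inv}
Equation \eqref{frozen} has a unique invariant probability measure $\nu^\mu$, and
$$
\int|z|^4\nu^\mu(\dif z)\leq C(1+\|\mu\|^4),\qquad\mW_2(\nu^\mu,\nu^{\mu'})\leq C\mW_2(\mu,\mu').
$$
\end{lemma}

\begin{proof}
Let $\lambda P^\mu_t$ be the law at time $t$ of the solution of \eqref{frozen} with initial law $\lambda$. Apply \eqref{contr} with $\e=1$, constant curves and optimally coupled initial values. For $\lambda,\lambda'\in\cP_2(\mR^m)$ this gives
\begin{equation}\label{semi}
\mW_2(\lambda P^\mu_t,\lambda'P^{\mu'}_t)^2\leq e^{-\beta t/2}\mW_2(\lambda,\lambda')^2+C\mW_2(\mu,\mu')^2.
\end{equation}
Hence the maps $P^\mu_t$, $t>0$, are commuting strict contractions of the complete space $\cP_2(\mR^m)$. They have a common fixed point $\nu^\mu$, and $\delta_zP^\mu_t\to\nu^\mu$ for every $z$ as $t\to\infty$. By dominated convergence, no other probability measure is invariant. The first bound follows from \eqref{four} with initial value $0$ and Fatou's lemma. For the second, take $\lambda=\nu^\mu$, $\lambda'=\nu^{\mu'}$ in \eqref{semi} and let $t\to\infty$.
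\end{proof}

\begin{lemma}\label{lip}
If $g\in\cA$, then $\bar g\in\cA$. Moreover, $\bar b_1$ and $\bar\s_1$ are Lipschitz on $S$, so (F1) applies to \eqref{ave}.
\end{lemma}

\begin{proof}
Let $(\zeta,\zeta')$ be an optimal coupling of $\nu^\mu$ and $\nu^{\mu'}$, and put $\theta=(x,\mu,\zeta)$, $\theta'=(x',\mu',\zeta')$. By Lemma \ref{inv},
\begin{equation}\label{cpl}
\big(\mE\,d(\theta,\theta')^2\big)^{1/2}\leq C\big(|x-x'|+\mW_2(\mu,\mu')\big),
\end{equation}
and $\mE|\theta|^4\leq C(1+|x|^4+\|\mu\|^4)$, with the analogous bound for $\theta'$. Since $\bar g(x,\mu)=\mE g(\theta)$, the first claim follows from \eqref{cs}. Similarly, \eqref{cpl} and \Hl\ show that $\bar b_1$ is Lipschitz.

Next put $Q=\s_1(\theta)$, $Q'=\s_1(\theta')$, $A=\bar\s_1(x,\mu)$ and $A'=\bar\s_1(x',\mu')$. Then
$$
A^2-A'^2=\mE\big[Q(Q-Q')^*+(Q-Q')Q'^*\big].
$$
Let $v,v'$ be unit eigenvectors of $A,A'$ with eigenvalues $a,a'\geq0$. We have $\mE|Q^*v|^2=a^2$ and $\mE|Q'^*v'|^2=a'^2$, so the Cauchy-Schwarz inequality gives
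$$
(a+a')\,|\la v,(A-A')v'\ra|=|\la v,(A^2-A'^2)v'\ra|\leq(a+a')\big(\mE\|Q-Q'\|^2\big)^{1/2}.
$$
Thus $\la v,(A-A')v'\ra^2\leq\mE\|Q-Q'\|^2$. This also holds when $a=a'=0$, because the left side then vanishes. Summing over orthonormal eigenbases of $A$ and $A'$ gives $\|A-A'\|^2\leq n^2\mE\|Q-Q'\|^2$, and we conclude by \Hl\ and \eqref{cpl}.
\end{proof}

\subsection{A coupling estimate}\label{s43}

The next proposition replaces the Poisson equation in both proofs.

\begin{proposition}\label{mix}
For $g\in\cA$ and $s\in[0,T]$,
$$
\int_s^T\mE\Big|\mE\big[(g-\bar g)(\theta^\e_r)\,\big|\,\sG_s\big]\Big|\dif r\leq C\e^{1/4}.
$$
\end{proposition}

\begin{proof}
By Lemma \ref{lip} we may replace $g$ by $g-\bar g$, and so assume $\bar g=0$. The integrand is bounded by Lemma \ref{mom}, so the times $r<s+\sqrt\e$ contribute at most $C\sqrt\e$.

Fix $r\in[s+\sqrt\e,T]$ and put $u:=r-\sqrt\e$. Let $U$ solve \eqref{fast} on $[u,r]$ for the constant curve $\mu^\e_u$, starting from a variable $U_u$ that has law $\nu^{\mu^\e_u}$ and is independent of $(B,W)$. By Brownian scaling, $U$ is a stationary frozen process run at speed $1/\e$, so $U_r$ has law $\nu^{\mu^\e_u}$. Also $U_r$ is independent of $\sG_u$, being a function of $U_u$ and the increments of $W$ after $u$. Hence $\theta':=(X^\e_u,\mu^\e_u,U_r)$ satisfies
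$$
\mE[g(\theta')|\sG_u]=\bar g(X^\e_u,\mu^\e_u)=0.
$$
Lemmas \ref{mom} and \ref{inv} give $\mE|\theta'|^4\leq C$ and $\mE|Z^\e_u-U_u|^2\leq C$. By \eqref{contr} applied to $Z^\e$ and $U$, and by Lemma \ref{mom},
$$
\mE\,d(\theta^\e_r,\theta')^2\leq Ce^{-\beta/(2\sqrt\e)}+C(r-u)\leq C\sqrt\e.
$$
Since $s\leq u$, inequality \eqref{cs} now yields
$$
\mE\big|\mE[g(\theta^\e_r)|\sG_s]\big|\leq\mE|g(\theta^\e_r)-g(\theta')|\leq C\e^{1/4}.
$$
It remains to integrate in $r$.
\end{proof}

\subsection{Weak convergence of $X^\e$ to $\bar X$}\label{s44}

\begin{proof}[Proof of Theorem \ref{thm1}]
Equation \eqref{ave} is well posed by Lemma \ref{lip}. By Lemma \ref{mom} and Kolmogorov's criterion, the laws of $X^\e$ are tight in $C([0,T],\mR^n)$. Let $X$ be a weak limit along a sequence $\e\to0$, and let $\mu_t$ be the law of $X_t$. In a Skorokhod representation the paths converge uniformly almost surely. By the fourth moment bound, their uniform distance also tends to $0$ in $L^2$. So $\mE\sup_{t\leq T}|X_t|^2<\infty$, and along the sequence
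\begin{equation}\label{laws}
\sup_{t\leq T}\mW_2(\mu^\e_t,\mu_t)\to0.
\end{equation}

For $f\in C_c^\infty(\mR^n)$, the function $g:=\la b_1,\nabla f\ra+\frac12\operatorname{tr}(\s_1\s_1^*\nabla^2f)$ lies in $\cA$. Its average
$$
\bar g=\la\bar b_1,\nabla f\ra+\tfrac12\operatorname{tr}(\bar\s_1\bar\s_1^*\nabla^2f)
$$
is continuous, and it is bounded on sets where $\|\mu\|$ is bounded. Let $s\leq t$, and let $\Gamma$ be a bounded continuous function of the path on $[0,s]$. By It\^o's formula,
\begin{multline*}
\mE\Big[\Gamma(X^\e)\Big(f(X^\e_t)-f(X^\e_s)-\int_s^t\bar g(X^\e_r,\mu^\e_r)\dif r\Big)\Big]\\
=\int_s^t\mE\big[\Gamma(X^\e)(g-\bar g)(\theta^\e_r)\big]\dif r.
\end{multline*}
The right side tends to $0$ by Proposition \ref{mix}, since $\Gamma(X^\e)$ is $\sG_s$-measurable. By \eqref{laws} and bounded convergence in the Skorokhod representation, the left side tends to the same expression with $(X,\mu)$ in place of $(X^\e,\mu^\e)$. Therefore $f(X_t)-\int_0^t\bar g(X_r,\mu_r)\dif r$ is a martingale.

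By (F2), $X$ is a weak solution of \eqref{ave}, and by (F1) it has the law of $\bar X$. In particular $\mu_t=\bar\mu_t$. Every sequence $\e\to0$ has a subsequence to which this argument applies, so both asserted limits hold.
\end{proof}

\section{Proof of Theorem \ref{thm2}}\label{pf2}

We now assume \Hl, \Hd\ and \Hh, and fix $t\in[0,T]$. Subsection \ref{s51} computes the inner product of two unnormalized filters. Subsection \ref{s52} uses it to compare $\rho^\e_t$ with $\bar\rho_t$, and Subsection \ref{s53} normalizes.

\subsection{The inner product of two unnormalized filters}\label{s51}

By a \emph{signal} we mean a pair $(\xi,H)$, where $\xi$ is a bounded $\sG_t$-measurable real variable and $H$ is a bounded continuous $(\sG_r)$-adapted process in $\mR^l$. Set
$$
R(\xi,H):=\mE^\e\big[\xi\,\cE_t(H)\,\big|\,\sF^{Y^\e}_t\big].
$$
Let $(\tilde B,\tilde W)$ be a copy of $(B,W)$ independent of $(B,W,V)$. A tilde over a functional of $(B,W)$ denotes the same functional of $(\tilde B,\tilde W)$. Under $\mP^\e$, the Brownian motions $(B,W)$, $(\tilde B,\tilde W)$ and $Y^\e$ are independent. The case of two equal signals in the next lemma is the computation of \cite[Section 5]{QZ}.

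\begin{lemma}\label{two}
For any two signals $(\xi,H)$ and $(\eta,K)$,
$$
\mE^\e\big[R(\xi,H)R(\eta,K)\big]=\mE\Big[\xi\tilde\eta\exp\int_0^t\la H_r,\tilde K_r\ra\dif r\Big].
$$
\end{lemma}

\begin{proof}
The variables $\xi\cE_t(H)$ and $\tilde\eta\cE_t(\tilde K)$ belong to $L^2(\mP^\e)$. Integrating $(B,W)$ out of the first gives $R(\xi,H)$, and integrating $(\tilde B,\tilde W)$ out of the second gives $R(\eta,K)$. By Fubini's theorem, the left side equals $\mE^\e[\xi\tilde\eta\,\cE_t(H)\cE_t(\tilde K)]$.

Now integrate out $Y^\e$ first. Given $(B,W,\tilde B,\tilde W)$, the integral $\int_0^t\la H_r+\tilde K_r,\dif Y^\e_r\ra$ is centered Gaussian with variance $\int_0^t|H_r+\tilde K_r|^2\dif r$. The conditional mean of $\cE_t(H)\cE_t(\tilde K)$ is therefore
$$
\exp\Big\{\frac12\int_0^t\big(|H_r+\tilde K_r|^2-|H_r|^2-|\tilde K_r|^2\big)\dif r\Big\}=\exp\int_0^t\la H_r,\tilde K_r\ra\dif r.
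$$
Finally, $(B,W,\tilde B,\tilde W)$ has the same law under $\mP^\e$ as under $\mP$.
\end{proof}

\subsection{Convergence of $\rho^\e_t-\bar\rho_t$ to $0$}\label{s52}

\begin{proposition}\label{unn}
For every $F\in C_b(S)$, $\mE^\e|\rho^\e_t(F)-\bar\rho_t(F)|^2\to0$ as $\e\to0$.
\end{proposition}

\begin{proof}
Put $\xi:=F(X^\e_t,\mu^\e_t)$, $H_r:=h(\theta^\e_r)$ and $G_r:=\bar h(X^\e_r,\mu^\e_r)$. Then $\rho^\e_t(F)=R(\xi,H)$. We compare both filters with $R(\xi,G)$.

{\bf Step 1.} We replace $h$ by $\bar h$.

Let $D:=H-G$, and let $K$ be either $H$ or $G$. The exponential is Lipschitz on bounded sets, so Lemma \ref{two} gives
\begin{equation}\label{step1}
\Big|\mE^\e\big[\big(R(\xi,H)-R(\xi,G)\big)R(\xi,K)\big]\Big|\leq C\,\mE\Big|\int_0^t\la D_r,\tilde K_r\ra\dif r\Big|.
\end{equation}
The processes $D$ and $\tilde K$ are bounded, and $\tilde K$ is independent of $(B,W)$. Conditioning on $\sG_s\vee\s(\tilde B,\tilde W)$ and applying Proposition \ref{mix} to the coordinates of $h$, we obtain
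\begin{align*}
\mE\Big|\int_0^t\la D_r,\tilde K_r\ra\dif r\Big|^2
&=2\int_0^t\!\!\int_s^t\mE\Big[\la D_s,\tilde K_s\ra\big\la\mE[D_r|\sG_s],\tilde K_r\big\ra\Big]\dif r\,\dif s\\
&\leq C\int_0^t\!\!\int_s^t\mE\big|\mE[D_r|\sG_s]\big|\dif r\,\dif s\leq C\e^{1/4}.
\end{align*}
So the left side of \eqref{step1} is at most $C\e^{1/8}$ for both choices of $K$. Subtracting the two expectations gives
$$
\mE^\e|R(\xi,H)-R(\xi,G)|^2\leq C\e^{1/8}.
$$

{\bf Step 2.} We replace $X^\e$ by $\bar X$.

For paths $p,q\in C([0,T],S)$, define
$$
\Phi(p,q):=F(p_t)F(q_t)\exp\int_0^t\la\bar h(p_r),\bar h(q_r)\ra\dif r.
$$
The function $\bar h$ is bounded, and it is continuous by Lemma \ref{lip}. Hence $\Phi$ is bounded and continuous. Let $\kappa^\e$ and $\bar\kappa$ be the laws on $C([0,T],S)$ of $(X^\e,\mu^\e)$ and $(\bar X,\bar\mu)$. Note that $\bar\rho_t(F)=R\big(F(\bar X_t,\bar\mu_t),\bar h(\bar X,\bar\mu)\big)$. Expanding the square and applying Lemma \ref{two} to each term, we find
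$$
\mE^\e|R(\xi,G)-\bar\rho_t(F)|^2=\int\Phi\,\dif\big(\kappa^\e\otimes\kappa^\e-2\,\kappa^\e\otimes\bar\kappa+\bar\kappa\otimes\bar\kappa\big).
$$
Theorem \ref{thm1} says that $\kappa^\e\to\bar\kappa$ weakly. The path space is separable, so all three product measures converge weakly to $\bar\kappa\otimes\bar\kappa$, and the right side tends to $0$.
\end{proof}

\subsection{Convergence of the normalized filters}\label{s53}

\begin{proof}[Proof of Theorem \ref{thm2}]
(i) On $\sF^{Y^\e}_t$, the density of $\mP$ with respect to $\mP^\e$ is $\rho^\e_t(1)$. Also,
$$
\rho^\e_t(1)\big(\pi^\e_t(F)-\bar\pi_t(F)\big)=\rho^\e_t(F)-\bar\rho_t(F)-\bar\pi_t(F)\big(\rho^\e_t(1)-\bar\rho_t(1)\big).
$$
Consequently,
$$
\mE|\pi^\e_t(F)-\bar\pi_t(F)|\leq\mE^\e|\rho^\e_t(F)-\bar\rho_t(F)|+\sup_S|F|\cdot\mE^\e|\rho^\e_t(1)-\bar\rho_t(1)|,
$$
which tends to $0$ by Proposition \ref{unn}. Taking $F=F_k$ and summing with weights $2^{-k}$ gives $\mE\,\mathbf d(\pi^\e_t,\bar\pi_t)\to0$.

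(ii) The pair $(\bar\pi_t,\bar\rho_t(1))$ equals $(\Pi(Y^\e),J(Y^\e))$, where $\Pi$ and $J$ are Borel functions of the path on $[0,t]$ that do not depend on $\e$. Apply Girsanov's theorem and the Kallianpur-Striebel formula to the model $(\bar X,\bar Y)$. They show that $J$ is the density of the law of $(\bar Y_s)_{s\leq t}$ with respect to Wiener measure, and that $\pi^0_t=\Pi(\bar Y)$. For bounded continuous $\Psi$ on $\cP(S)$, it follows that
$$
\mE\Psi(\bar\pi_t)-\mE\Psi(\pi^0_t)=\mE^\e\big[\Psi(\bar\pi_t)\big(\rho^\e_t(1)-\bar\rho_t(1)\big)\big]\to0.
$$
Thus $\bar\pi_t$ converges in law to $\pi^0_t$, and by (i) so does $\pi^\e_t$.
\end{proof}

\begin{remark}
The proof needs no lower bound on $\bar\rho_t(1)$. A deterministic one is stated in \cite[Lemma 5.6]{QW}, but it does not hold in general: if $h$ is a nonzero constant and $t>0$, then $\bar\rho_t(1)$ is lognormal.
\end{remark}

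\section{An example}\label{exam}

\begin{example}
Let $n=m=l=1$ and $a(\mu):=\int x\,\mu(\dif x)$. Take
\begin{gather*}
b_1(x,\mu,z)=|z-a(\mu)|-x,\qquad\s_1(x,\mu,z)=z,\qquad h(x,\mu,z)=\sin(x+z),\\
b_2(\mu,z)=a(\mu)-z,\qquad\s_2(\mu,z)=\sqrt2.
\end{gather*}
Since $|a(\mu)-a(\mu')|\leq\mW_2(\mu,\mu')$, conditions \Hl, \Hd\ and \Hh\ hold, with $\beta=2$. The measure $\nu^\mu$ is Gaussian with mean $a(\mu)$ and variance $1$, so
$$
\bar b_1=\sqrt{2/\pi}-x,\qquad\bar\s_1=\sqrt{1+a(\mu)^2},\qquad\bar h=e^{-1/2}\sin(x+a(\mu)).
$$
Theorems \ref{thm1} and \ref{thm2} apply. The hypotheses of \cite{QW} fail here, because $b_1$ is not differentiable and $\s_1$ vanishes at $z=0$.
\end{example}

\end{document}
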